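# Fair Link Selection When the Failure Probabilities Change in Every Slot

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller matches $n$ users to $m$ unreliable channels using success/failure feedback, and seeks to maximize a concave utility of the time-average throughputs. Known adaptive algorithms are nearly optimal on windows where the success probabilities stay constant. We ask for which utilities this constancy is needed at all. We let each user's link quality change arbitrarily in every slot, fixing only its unknown relative strength across channels, and we compare with the average of the optimal utilities of the individual slots. For every homogeneous utility we determine the largest attainable fraction of this benchmark. For $\alpha$-fair utilities the whole benchmark is attainable if and only if $\alpha\ge 1/2$. Over $T$ slots, the optimal gap is, up to logarithms, $T^{-(1-\alpha)}$ for $1/2\le\alpha<1$. For finite $\alpha>1$ it is $T^{-1}$ with one channel and $T^{-1/2}$ with several. The lower bounds already hold for constant probabilities, so unlimited variation costs at most a logarithmic factor. For max-min fairness on one channel, an estimation-free mechanism keeps every user within one expected packet of the benchmark on every window.

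## I. Introduction

We use the link selection model of Wijewardena, Neely and Luo [1], with $n\ge2$ users and $m\ge1$ channels. In slot $t$ the controller chooses a matching $Y(t)\in\{0,1\}^{n\times m}$. Link $(i,j)$ has an independent outcome $S_{ij}(t)\in\{0,1\}$ with mean $q_{ij}(t)$. The sequence $q(1),q(2),\dots$ is deterministic and unknown, and only the outcomes of the chosen links are observed. User $i$ receives $X_i(t)=\sum_jY_{ij}(t)S_{ij}(t)$.

Let $\phi$ be the utility, and let $\phi^*(q)$ be the optimal utility when the success probabilities are constantly $q$. For a window $I=\{T_0,\dots,T_0+T-1\}$, define
$$\bar X=\frac1T\sum_{t\in I}X(t),\qquad \bar\phi^*=\frac1T\sum_{t\in I}\phi^*(q(t)).$$
The main result of [1] is that $\bar\phi^*-\phi(\mathbb E\bar X)=O(\sqrt{\log T/T})$ on every window where $q(t)$ is constant. By concavity, their algorithm also approaches $\bar\phi^*$ on a window made of long constant pieces. We ask whether the *gap*
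$$\bar\phi^*-\mathbb E\,\phi(\bar X)\tag{1}$$
can be made small when each piece lasts a single slot. By Jensen's inequality, an upper bound on (1) also bounds the gap used in [1].

For total throughput this is impossible, since the controller would have to predict the best user in every slot. We show that it is possible for every sufficiently fair utility. With one channel we place no restriction on $q(t)$. With several channels some restriction is necessary (Theorem 1), and we allow
$$q_{ij}(t)=a_i(t)\,c_{ij}.\tag{2}$$
The *gain* $a_i(t)$ changes arbitrarily, as it might under blockage or mobility. The *profile* $c_i$ of user $i$ is fixed during the window. Both are unknown.

The benchmark $\bar\phi^*$ can be smaller than the utility of the best fixed allocation in hindsight, but the latter is unattainable in general. Take two users, one channel and $\phi=\min$. Let $q=(1,1)$ for half the window, and then set $q_i=0$ for the user with less expected service. No algorithm exceeds $\bar\phi^*=1/4$, while the best fixed allocation earns $1/3$.

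### A. Utility functions

Our main examples are the $\alpha$-fair utilities [2] in homogeneous form,
$$\phi_\alpha(x)=\Big(\sum_i x_i^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad \alpha\ge0,\ \alpha\neq1,$$
extended by continuity to the boundary. We also set $\phi_1(x)=\prod_ix_i^{1/n}$ and $\phi_\infty(x)=\min_ix_i$. The values $\alpha=0,1,\infty$ give total throughput, proportional fairness and max-min fairness.

### B. Related work

Guarantees against a moving optimum usually limit how much the environment changes. For linear rewards with total variation $V$, the optimal gap is of order $(V/T)^{1/3}$ [3]. Recent work on concave utilities assumes i.i.d. blocks [4] or a fixed Markov chain [5]. Dai and Huang [6] allow adversarial networks but compare with slowly varying policies. Si Salem, Iosifidis and Neglia [7] compare with the best fixed allocation and show that the adversary must then be restricted. For one user, (2) is the adversarial scaling model of [8], in which the best action does not depend on the gain. With several users the optimal allocation moves with the gains.

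Our starting point is Blackwell approachability [9]. The principle that convexity properties of an optimal value function decide which benchmarks are attainable appears in [10]–[12]. The closest of these is the load-balancing result of Even-Dar, Kleinberg, Mannor and Mansour [11]. Opportunistic approachability [13] handles an unknown restriction on the opponent, but it observes the opponent's moves. Here neither $q(t)$ nor the benchmark is ever observed.

We use several known techniques: online learning of dual prices [14], Kelly's proportionally fair allocation with budgets [15], Cox's partial likelihood [16], and the conversion of Hellinger estimation error into decisions [17], here through a logarithmic barrier [18]. Lemma 2 combines fixed share [19] with the volume argument of [20], [21].

| Work | Utility | Variation within the window | Gap |
|---|---|---|---|
| [1] | Concave, Lipschitz | None | $O(\sqrt{\log T/T})$ |
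| [3] | Linear | Total variation $V$ | $\Theta((V/T)^{1/3})$ |
| Theorem 1 | $\alpha<1/2$ | Arbitrary gains | $\Theta(1)$ |
| Theorem 3 | $1/2\le\alpha<1$ | Arbitrary gains | $\tilde\Theta(T^{-(1-\alpha)})$ |
| Theorem 3 | $1<\alpha\le\infty$, $m\ge2$ | Arbitrary gains | $\tilde\Theta(T^{-1/2})$ |
| Theorem 3 | $1<\alpha<\infty$, $m=1$ | Arbitrary | $\tilde\Theta(1/T)$ |
| Theorem 5 | $\alpha=\infty$, $m=1$ | Arbitrary | $\le1/T$, in the sense of [1] |

### C. Our Contributions

1. **Exact limit.** For every homogeneous utility we identify the largest attainable fraction $\rho$ of $\bar\phi^*$. It does not depend on $m$. It equals one exactly when $\sqrt{\phi(z_1^2,\dots,z_n^2)}$ is concave in $z$.
2. **Algorithm.** We attain this fraction under matching constraints, bandit feedback and unknown profiles. For Lipschitz utilities with $\rho=1$, this extends the bound of [1] to windows with a change in every slot, at the same rate.
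3. **Optimal rates.** We prove the matching upper and lower bounds in the table.
4. **Special cases.** With one channel, we find the limiting gap for nonhomogeneous utilities as well. We also show that the renewal mechanism of [1] loses at most one expected packet per user under arbitrary variation.

### D. Notation

We write $\Delta^d$ for the probability simplex in $\mathbb R^d$, $e_i$ for a unit vector, $\odot$ for the entrywise product, and $P_i$ for row $i$ of a matrix $P$. Let $k=\min\{n,m\}$. Constants in $O(\cdot)$ may depend on $n$, $m$ and $\phi$.

### E. Definitions and Preliminaries

*Sampling.* Let $\mathcal P$ be the set of nonnegative $n\times m$ matrices with row and column sums at most one. By the Birkhoff–von Neumann theorem, each $P\in\mathcal P$ is the mean of a random matching.

*Gradient descent* [22]. Suppose convex losses have subgradients of norm at most $G$ on a compact convex set of diameter at most $R$. Projected subgradient descent with step $R/(G\sqrt T)$ has regret at most $RG\sqrt T$ over $T$ steps from any starting point. The bound therefore holds on every window.

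*Fixed share.* Let $K$ be a simplex with uniform probability measure $\lambda$, and write $\pi(f)=\int f\,d\pi$. Given continuous, nonnegative, nonzero functions $f_t$ on $K$, set $\pi_1=\lambda$ and
$$\pi_{t+1}(du)=\frac{T}{T+1}\cdot\frac{f_t(u)\,\pi_t(du)}{\pi_t(f_t)}+\frac{\lambda(du)}{T+1}.\tag{3}$$

### F. Assumptions

**A1.** The function $\phi:\mathbb R_+^n\to\mathbb R_+$ is continuous, concave, entrywise nondecreasing and not identically zero. It is homogeneous: $\phi(\theta x)=\theta\phi(x)$ for $\theta\ge0$.

**A2.** On the window $I$, equation (2) holds for some $c_i\in\Delta^m$ and $a_i(t)\ge0$. Nothing is assumed outside $I$.

**Note:** A2 holds automatically if $m=1$ or if $q(t)$ is constant on $I$.

## II. Problem Setup

As in [1], an algorithm may depend on $T$ but not on $T_0$. Define
$$G_T=\inf_{\text{algorithms}}\ \sup_{T_0,\ q(\cdot)\text{ satisfying A2}}\big[\bar\phi^*-\mathbb E\,\phi(\bar X)\big].$$

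### A. Deterministic Problem

Let $x_i(q,P)=\sum_jq_{ij}P_{ij}$. As shown in [1], the optimal utility for constant $q$ is
$$\phi^*(q)=\max_{P\in\mathcal P}\phi(x(q,P)).$$
For $q\in\mathbb R_+^n$, let $v(q)=\max_{p\in\Delta^n}\phi(p\odot q)$ be the single-channel value. Define
$$\rho=\inf\frac{v(q^1+\dots+q^N)}{v(q^1)+\dots+v(q^N)},\tag{4}$$
where the infimum is over finite families in $\mathbb R_+^n$ with positive denominator. Since $\phi(q)/n\le v(q)\le\phi(q)$ and $\phi$ is superadditive, $1/n\le\rho\le1$.

**Theorem 1.** *Assume A1.*

1. *For each $\rho'>\rho$ there is $d>0$ such that, for every $m$, $T$ and algorithm, some sequence satisfying A2 has $\rho'\bar\phi^*-\phi(\mathbb E\bar X)\ge d$. This holds even if $q(t)$ is revealed after each slot.*
2. *We have $\rho=1$ if and only if $\psi(z)=\sqrt{\phi(z\odot z)}$ is concave on $\mathbb R_+^n$.*
3. *For $\phi_\alpha$, we have $\rho=1$ if $\alpha\ge1/2$, and $\rho=n^{-(1-2\alpha)/(1-\alpha)}$ if $\alpha<1/2$.*
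4. *If $m\ge2$, $\phi$ is symmetric and A2 is dropped, the worst-case gap of every algorithm is at least a positive constant.*

The proof uses the set of *prices*
$$W=\{w\in\mathbb R_+^n: w\cdot x\ge\phi(x)\text{ for all }x\ge0\}.$$
By homogeneity, a supergradient $w$ at a positive point $x$ belongs to $W$ and satisfies $w\cdot x=\phi(x)$. Approximating boundary points from above gives $\phi(x)=\inf_{w\in W}w\cdot x$ for all $x\ge0$.

**Lemma 1.** *For each $w\in W$ there is a budget vector $b\in\Delta^n$ such that*
$$\rho\,\phi(x)\le\Big(\sum_i\sqrt{w_ib_ix_i}\Big)^2\qquad\text{for all }x\ge0.\tag{5}$$

*Proof.* Fix $q^1,\dots,q^N\in\mathbb R_+^n$. For every $\theta\in\Delta^N$,
$$\max_{b\in\Delta^n}\sum_l\theta_l\big[w\cdot(b\odot q^l)-\rho v(q^l)\big]\ge v\Big(\sum_l\theta_lq^l\Big)-\rho\sum_lv(\theta_lq^l)\ge0.$$
By the minimax theorem, a single $b$ makes all $N$ brackets nonnegative. By compactness of $\Delta^n$, a single $b$ satisfies $\rho v(q)\le\sum_iw_ib_iq_i$ for all $q\ge0$.

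Take $q_i=x_i/p_i$ for a positive $p\in\Delta^n$. Then $\rho\phi(x)\le\rho v(q)\le\sum_iw_ib_ix_i/p_i$. The infimum over $p$ is the right side of (5). ∎

We call $(w,b)$ *admissible* if (5) holds. Taking $x=\mathbf 1$ shows that then $w\cdot b>0$.

*Proof of Theorem 1.* 1) Choose a family whose ratio in (4) is below $\rho'$, and scale it into $[0,1]^n$. In each slot draw the first column of $q(t)$ independently and uniformly from this family, and set the other columns to zero. The decision $Y(t)$ is independent of $q(t)$. By Jensen's inequality, the average of $\phi(\mathbb E\bar X)$ over the random sequence is at most $v(\sum_lq^l)/N$. The average of $\bar\phi^*$ is $\sum_lv(q^l)/N$. Hence some sequence satisfies the claim with $d=[\rho'\sum_lv(q^l)-v(\sum_lq^l)]/N$.

2) If $\rho=1$, Lemma 1 and Cauchy–Schwarz give, for every $w\in W$ and its budget $b$,
$$\psi(z)\le\sum_i\sqrt{w_ib_i}\,z_i\le\sqrt{w\cdot(z\odot z)}.$$
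The infimum of the right side over $W$ is $\psi(z)$. Thus $\psi$ is an infimum of linear functions.

Conversely, if $\psi$ is concave, then it is superadditive. Let $p,p'$ be optimal for $q,q'$, and let $p''=\theta p+(1-\theta)p'$. Cauchy–Schwarz gives
$$\sqrt{p''_i(q_i+q_i')}\ge\sqrt{\theta p_iq_i}+\sqrt{(1-\theta)p_i'q_i'}.$$
Applying $\psi$ yields $\sqrt{v(q+q')}\ge\sqrt{\theta v(q)}+\sqrt{(1-\theta)v(q')}$. Maximizing over $\theta\in[0,1]$ gives $v(q+q')\ge v(q)+v(q')$, so $\rho=1$.

3) For $\alpha\ge1/2$ we have $\psi=\phi_{2\alpha-1}$, which is concave. For $\alpha<1/2$, Hölder's inequality gives $v(q)=\|q\|_r$ with $r=(1-\alpha)/\alpha\in(1,\infty]$. Moreover,
$$\Big\|\sum_lq^l\Big\|_r\ge n^{1/r-1}\sum_l\|q^l\|_1\ge n^{1/r-1}\sum_l\|q^l\|_r,$$
with equality for the $n$ unit vectors.

4) Draw independent uniform shifts $U_t\in\{1,\dots,m\}$. Set $q_{ij}(t)=1$ if $j\equiv i+U_t\pmod m$, and $q_{ij}(t)=0$ otherwise. Then $\bar\phi^*\ge\phi(\mathbf 1)/\lceil n/m\rceil$. Symmetry and concavity give
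$$\phi(x)\le\frac{\phi(\mathbf 1)}n\sum_ix_i.\tag{6}$$
Each chosen link succeeds with probability $1/m$, so the average utility is at most $\phi(\mathbf 1)/\max\{n,m\}$. Finally, $\lceil n/m\rceil<\max\{n,m\}$. ∎

## III. Intuition Behind Algorithms

A price learner can keep the average of $w(t)\cdot X(t)$ below $\phi(\bar X)+o(1)$. It therefore suffices to earn weighted throughput $\rho\phi^*(q(t))$ in each slot. A max-weight schedule would earn at least this much, but it requires $q(t)$.

Instead, suppose we choose $P$ to maximize $\sum_ib_i\ln(c_i\cdot P_i)$. This choice does not involve the gains. If the gains are positive, its throughput $x$ satisfies $\sum_ib_ix_i'/x_i\le1$ for every feasible $x'$. Then (5) and Cauchy–Schwarz give
$$\rho\phi(x')\le(w\cdot x)\sum_ib_i\frac{x'_i}{x_i}\le w\cdot x.$$
One schedule thus meets the target for all gains at once.

The profiles must still be learned, although the gains distort all observed success rates. Given that user $i$ succeeds, the channel on which it does so has a distribution that does not depend on $a_i(t)$. We estimate that distribution. A small gain slows learning, but Lemma 3 shows that it reduces the cost of estimation errors by the same factor.

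## IV. Tracking MAC Algorithm

**Algorithm 1: Tracking MAC** (parameters $T$ and $\varepsilon\in(0,1]$)

For each user $i$, let $\pi_{i,1}$ be uniform on $\Delta^m$. In slot $t$:

1. Obtain an admissible pair $(w,b)=(w(t),b(t))$ from a price rule that uses only past feedback. Set
$$\mu_i=\frac{\varepsilon}{2m}\Big(\frac{w_ib_i}{w\cdot b}+\frac1n\Big).$$
2. If $m=1$, let $P(t)=b$. Otherwise let $P(t)$ maximize over $\mathcal P$ the concave function
$$\sum_i\Big[b_i\int\ln(u\cdot P_i)\,\pi_{i,t}(du)+\mu_i\sum_j\ln P_{ij}\Big].\tag{7}$$
3. Sample a matching with mean $P(t)$ and observe the feedback.
4. Update each $\pi_{i,t}$ by (3). Use $f_{i,t}(u)=u_jP_{ij}(t)/(u\cdot P_i(t))$ if user $i$ succeeded on channel $j$, and $f_{i,t}\equiv1$ if user $i$ had no success.

For a general utility we use the following price rule. Choose $B$ so that $W_B=W\cap[0,B]^n$ is nonempty, and start anywhere in $W_B$. Let $w(t+1)$ be the Euclidean projection of $w(t)-B\sqrt{n/(kT)}\,X(t)$ onto $W_B$. Take $b(t)$ from Lemma 1. Define
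$$\omega(B)=\max_{x\in[0,1]^n}\Big[\min_{w\in W_B}w\cdot x-\phi(x)\Big].$$
By Dini's theorem, $\omega(B)\to0$ as $B\to\infty$. If $\phi$ is $B$-Lipschitz in the $\ell_1$ norm, its supergradients at positive points lie in $W_B$, so $\omega(B)=0$.

**Theorem 2.** *Under A1 and A2, Algorithm 1 with this price rule satisfies*
$$\rho\bar\phi^*-\mathbb E\,\phi(\bar X)\le\omega(B)+B\sqrt{\frac{nk}T}+\varepsilon\phi^{\max}+\frac{2nm^2B}{\varepsilon T}\ln\frac{8nmT}\varepsilon,$$
*where $\phi^{\max}=\max_q\phi^*(q)$. Take $\varepsilon=\sqrt{\ln T/T}$. If $\phi$ is $B$-Lipschitz, the bound is $O(\sqrt{\log T/T})$. For any $\phi$, the choice $B=T^{1/4}$ makes it tend to zero.*

Theorems 1 and 2 show that $\rho$ is the largest attainable fraction of the benchmark. In particular, $G_T\to0$ if and only if $\psi$ is concave.

### A. Discussion of Algorithm 1

For max-min fairness we may take $B=1$ and $b=w/\|w\|_1$, and we have $\phi^{\max}=k/n$. For large $T$, optimizing $\varepsilon$ gives a gap of order $(m+\sqrt n)\sqrt{k\log T/T}$. This is no larger than the order $\max\{n,m\}\sqrt{n\log T/T}$ of the constant-window bound in [1, Theorem 1].

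We treat integrals and optimization steps as exact, and make no claim about running time.

### B. Preliminary Lemma

**Lemma 2.** *Run (3) on a simplex $K$ of dimension $d-1$. Fix $u^*\in K$ and $\theta\in(0,1)$, and put $A=(1-\theta)u^*+\theta K$. Suppose that $f_t(u)\ge\frac T{T+1}f_t(u^*)>0$ for all $u\in A$ and $t\in I$. Then*
$$\sum_{t\in I}\ln\frac{f_t(u^*)}{\pi_t(f_t)}\le2+\ln(T+1)+(d-1)\ln\frac1\theta.$$

*Proof.* We have $\pi_{T_0}(A)\ge\lambda(A)/(T+1)=\theta^{d-1}/(T+1)$. For $t\in I$,
$$\pi_{t+1}(A)\ge\Big(\frac T{T+1}\Big)^2\frac{f_t(u^*)}{\pi_t(f_t)}\,\pi_t(A).$$
Multiply these inequalities, and use $\pi_{T_0+T}(A)\le1$ and $(1+1/T)^T\le e$. ∎

### C. Analysis of the Algorithm

Assume $m\ge2$ in Lemmas 3 and 4. Fix $t\in I$ and suppress it from the notation. The barrier in (7) makes all entries of $P$ positive. Put $x=x(q,P)$ and
$$\sigma_{ij}=\frac{c_{ij}P_{ij}}{c_i\cdot P_i},\qquad \hat\sigma_{ij}=\int\frac{u_jP_{ij}}{u\cdot P_i}\,\pi_i(du),\qquad h_i^2=\sum_j\big(\sqrt{\sigma_{ij}}-\sqrt{\hat\sigma_{ij}}\big)^2.$$
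Both $\sigma_i$ and $\hat\sigma_i$ lie in $\Delta^m$. Given the past, user $i$ succeeds on channel $j$ with probability $q_{ij}P_{ij}=x_i\sigma_{ij}$.

**Lemma 3.** *Every entry of $P$ is at least $\varepsilon/(4nm)$, and*
$$\rho\phi^*(q)\le(1+\varepsilon)\Big[w\cdot x+\frac{2m(w\cdot b)}\varepsilon\sum_ix_ih_i^2\Big].$$

*Proof.* The derivative of (7) with respect to $P_{ij}$ is $(b_i\hat\sigma_{ij}+\mu_i)/P_{ij}$. For $P'\in\mathcal P$ define
$$s_i=\sum_j(b_i\hat\sigma_{ij}+\mu_i)\frac{P'_{ij}}{P_{ij}}.$$
First-order optimality of $P$ gives
$$\sum_is_i\le\sum_{i,j}(b_i\hat\sigma_{ij}+\mu_i)=1+\varepsilon.$$
Taking $P'$ to be the single link $(i,j)$ gives $P_{ij}\ge\mu_i/2\ge\varepsilon/(4nm)$.

Now let $P'$ be optimal for $q$, and put $x'=x(q,P')$. By Cauchy–Schwarz,
$$b_i\sigma_{ij}\le\big(\sqrt{b_i\hat\sigma_{ij}}+\sqrt{b_i}\,h_i\big)^2\le(b_i\hat\sigma_{ij}+\mu_i)\Big(1+\frac{b_ih_i^2}{\mu_i}\Big).$$
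Consequently,
$$b_ix_i'=x_i\sum_jb_i\sigma_{ij}\frac{P'_{ij}}{P_{ij}}\le x_i\Big(1+\frac{b_ih_i^2}{\mu_i}\Big)s_i.$$
Admissibility and a second use of Cauchy–Schwarz give
$$\rho\phi(x')\le\Big(\sum_i\sqrt{w_ib_ix_i'}\Big)^2\le(1+\varepsilon)\sum_iw_ix_i\Big(1+\frac{b_ih_i^2}{\mu_i}\Big).$$
The claim follows because $w_ib_i/\mu_i\le2m(w\cdot b)/\varepsilon$. ∎

**Lemma 4.** *For every user $i$,*
$$\sum_{t\in I}\mathbb E\big[x_i(t)h_i^2(t)\big]\le m\ln\frac{8nmT}\varepsilon.$$

*Proof.* We apply Lemma 2 with $u^*=c_i$ and $\theta=\varepsilon/(8nmT)$. Lemma 3 gives $c_i\cdot P_i\ge2T\theta$. For $u\in A$ we therefore have $u_j\ge(1-\theta)c_{ij}$ and
$$u\cdot P_i\le(1-\theta)\,c_i\cdot P_i+\theta\le(1-\theta)(1+1/T)\,c_i\cdot P_i.$$
Hence $f_{i,t}(u)\ge\frac T{T+1}f_{i,t}(c_i)$. Also $f_{i,t}(c_i)>0$ almost surely, since a success on channel $j$ requires $c_{ij}>0$. As $e^2(T+1)\le16T\le1/\theta$, Lemma 2 yields
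$$\sum_{t\in I}\ln\frac{f_{i,t}(c_i)}{\pi_{i,t}(f_{i,t})}\le m\ln\frac1\theta.$$
Given the past, the summand for slot $t$ has mean
$$x_i\sum_j\sigma_{ij}\ln\frac{\sigma_{ij}}{\hat\sigma_{ij}}\ge2x_i\Big(1-\sum_j\sqrt{\sigma_{ij}\hat\sigma_{ij}}\Big)=x_ih_i^2,$$
where we used $-\ln y\ge1-y$. Taking expectations completes the proof. ∎

**Lemma 5.** *For any price rule with $w(t)\cdot b(t)\le D$,*
$$\rho\bar\phi^*\le\mathbb E\Big[\frac1T\sum_{t\in I}w(t)\cdot X(t)\Big]+\varepsilon\phi^{\max}+\frac{2nm^2D}{\varepsilon T}\ln\frac{8nmT}\varepsilon.$$
*If $m=1$, the last two terms can be omitted.*

*Proof.* The conditional mean of $w(t)\cdot X(t)$ is $w(t)\cdot x(t)$. For $m\ge2$, divide the inequality of Lemma 3 by $1+\varepsilon$ and use $1/(1+\varepsilon)\ge1-\varepsilon$. Then average over $I$ and apply Lemma 4.

For $m=1$, inequality (5) and Cauchy–Schwarz give $\rho\phi(p\odot q)\le\sum_iw_ib_iq_i=w\cdot x$ for every $p\in\Delta^n$. ∎

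*Proof of Theorem 2.* The set $W_B$ has diameter at most $B\sqrt n$, and $\|X(t)\|_2\le\sqrt k$. On every sample path, the gradient descent bound gives
$$\frac1T\sum_{t\in I}w(t)\cdot X(t)\le\min_{w\in W_B}w\cdot\bar X+B\sqrt{\frac{nk}T}\le\phi(\bar X)+\omega(B)+B\sqrt{\frac{nk}T}.$$
Apply Lemma 5 with $D=B$. ∎

## V. Tracking MAC for α-Fair Utilities

For $\phi_\alpha$, prices and budgets have an explicit form, and curvature allows faster learning of the prices. Let $\alpha\in[1/2,1)\cup(1,\infty)$ and $\kappa=\alpha/(\alpha-1)$.

**Algorithm 2: α-fair price rule** (parameter $\delta=0$ if $\alpha>1$, and $\delta\in(0,\frac1{2n}]$ if $\alpha<1$)

Let $K=\{b\in\Delta^n:b_i\ge\delta\text{ for all }i\}$ and $L=\max_{b\in K}\sum_ib_i^\kappa$. Let $\nu_1$ be uniform on $K$. In slot $t$:

1. Supply Algorithm 1 with $b(t)=\int b\,\nu_t(db)$ and $w_i(t)=b_i(t)^\kappa$.
2. Observe $X(t)$ and define $g_t(b)=\sum_ib_i^\kappa X_i(t)$.
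3. Update $\nu_t$ by (3) with $f_t=\exp(-g_t/(\alpha L))$.

**Theorem 3.** *Let $\phi=\phi_\alpha$ and*
$$\beta=\begin{cases}1-\alpha,&1/2\le\alpha<1,\\ 1,&1<\alpha<\infty,\ m=1,\\ 1/2,&1<\alpha\le\infty,\ m\ge2.\end{cases}$$
*There is $C=C(n,m,\alpha)$ such that, for all $T\ge2$,*
$$C^{-1}T^{-\beta}\le G_T\le C\Big(\frac{\ln T}T\Big)^\beta.$$
*The lower bound holds even when $q(t)$ is constant and $T_0=1$. In the second case, Algorithm 2 has gap at most $\alpha(2+n\ln(T+1))/T$.*

### A. Analysis of the Algorithm

**Lemma 6.** *We have*
$$\phi_\alpha(x)=\inf_{b\in\Delta^n,\ b>0}\sum_ib_i^\kappa x_i,\tag{8}$$
*and the pairs produced by Algorithm 2 are admissible.*

*Proof.* For positive $x$ and any $\alpha\in(0,1)\cup(1,\infty)$, the objective is convex in $b$. It is stationary on the simplex at $b_i\propto x_i^{1-\alpha}$, where its value is $\phi_\alpha(x)$. Boundary points $x$ follow by approximation from above. For $\alpha=0$, (8) is trivial.

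Apply (8) with $2\alpha-1$ in place of $\alpha$. The exponent becomes $(\kappa+1)/2$, so
$$\sqrt{\phi_\alpha(x)}=\phi_{2\alpha-1}(\sqrt{x_1},\dots,\sqrt{x_n})\le\sum_i\sqrt{b_i^{\kappa}\,b_i\,x_i}.$$
This is (5) with $\rho=1$. ∎

**Lemma 7.** *On every sample path,*
$$\frac1T\sum_{t\in I}w(t)\cdot X(t)\le\min_{b\in K}\sum_ib_i^\kappa\bar X_i+\frac{\alpha L\,(2+n\ln(T+1))}T.$$

*Proof.* At a positive $b$, the derivatives of $g_t$ in a direction $u$ are
$$g_t'=\kappa\sum_ib_i^{\kappa-1}u_iX_i(t),\qquad g_t''=\kappa(\kappa-1)\sum_ib_i^{\kappa-2}u_i^2X_i(t).$$
Since $\kappa/(\kappa-1)=\alpha$, Cauchy–Schwarz gives $(g_t')^2\le\alpha g_tg_t''\le\alpha Lg_t''$. Hence $f_t$ is concave on $K$.

A positive concave function satisfies the hypothesis of Lemma 2 for every $u^*\in K$, with $\theta=1/(T+1)$. Jensen's inequality gives $\nu_t(f_t)\le f_t(b(t))$. Lemma 2 therefore bounds $\sum_{t\in I}[g_t(b(t))-g_t(u^*)]$ by $\alpha L(2+n\ln(T+1))$. ∎

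*Proof of Theorem 3.* If $\alpha>1$, then $\phi_\alpha$ is 1-Lipschitz in the $\ell_1$ norm. This follows from (8) for finite $\alpha$ and is immediate for $\alpha=\infty$. Theorem 2 thus gives the upper bound in the third case. In the second case $L=1$, and Lemmas 5–7 give the stated bound.

In the first case $\kappa\le-1$. Thus $L\le n\delta^\kappa$, and we may take $D=n\delta^{\kappa+1}$. Replacing $b$ by $(1-n\delta)b+\delta\mathbf 1$ in (8) shows that
$$\min_{b\in K}\sum_ib_i^\kappa\bar X_i\le(1-n\delta)^\kappa\phi_\alpha(\bar X)\le\phi_\alpha(\bar X)+O(\delta).$$
With $\varepsilon=\delta$, Lemmas 5 and 7 bound the gap by $O(\delta+\delta^\kappa\ln(T/\delta)/T)$. For large $T$, choose $\delta=(\ln T/T)^{1-\alpha}$ and use $\kappa(1-\alpha)=-\alpha$. Smaller $T$ are absorbed into $C$.

The lower bounds are proved in the Appendix. ∎

## VI. Special Cases

### A. Single Channel with a Nonhomogeneous Utility

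Let $m=1$. In place of A1, assume that $\phi$ is concave, nondecreasing and $B$-Lipschitz in the $\ell_1$ norm on $[0,1]^n$, as in [1]. Define
$$J=\sup\Big[\sum_l\theta_lv(q^l)-v\Big(\sum_l\theta_lq^l\Big)\Big],$$
where the supremum is over finite convex combinations of points of $[0,1]^n$.

**Theorem 4.** *We have $J\le G_T\le J+Bn/\sqrt T$. In particular, $G_T\to0$ if and only if $v$ is concave on $[0,1]^n$.*

*Proof.* For the lower bound, draw $q(t)=q^l$ with probability $\theta_l$ and argue as in part 1 of Theorem 1.

For the upper bound, put $F(w)=\max_{\gamma\in[0,1]^n}[\phi(\gamma)-w\cdot\gamma]$. Concave duality gives $\phi(x)=\min_{w\in[0,B]^n}[F(w)+w\cdot x]$. The minimax argument of Lemma 1 provides, for each $w$, a vector $b\in\Delta^n$ with
$$F(w)+w\cdot(b\odot q)\ge v(q)-J\qquad\text{for all }q\in[0,1]^n.$$
Serve a user drawn from this $b$, and update $w\in[0,B]^n$ by gradient descent on $F(w)+w\cdot X(t)$. These losses have subgradients $X(t)-\gamma$ of norm at most $\sqrt n$. Their average over $I$ is therefore at most $\phi(\bar X)+Bn/\sqrt T$. By the choice of $b$, its expectation is at least $\bar\phi^*-J$. ∎

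For $\phi(x)=\sum_i\ln(1+x_i)$, the uniform mixture of the vectors $\theta e_i$ gives $J\ge\ln(1+\theta)-\theta/n$, which is positive for small $\theta$. This utility therefore needs some limit on variation, whereas exact proportional fairness does not.

### B. Single Channel with Minimum Utility

Here $\phi^*(q)=H(q)=1/\sum_iq_i^{-1}$, with $H(q)=0$ if some $q_i=0$. The renewal mechanism of [1] draws a uniformly random user, serves it until it succeeds, and repeats. It is shown there that the mechanism converges to the optimum once $q$ stops changing.

**Theorem 5.** *For every sequence $q(t)\in[0,1]^n$, every window $I$ of any length and every user $l$, the renewal mechanism satisfies*
$$\sum_{t\in I}\mathbb E X_l(t)\ge\sum_{t\in I}H(q(t))-1.$$
*Hence $\bar\phi^*-\phi(\mathbb E\bar X)\le1/T$ for all $T$ simultaneously.*

The order $1/T$ is optimal, by Case 2 of the Appendix.

*Proof.* Let $p$ and $p'$ be the unconditional distributions of the users served in slots $t$ and $t+1$. Write $q=q(t)$ and $H=H(q)$. Let $x=p\odot q=\mathbb EX(t)$, and let $y=\frac1n\sum_ix_i$. The mechanism gives $p'=p-x+y\mathbf 1$. Since $(p-e_l)\cdot\mathbf 1=0$,
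$$\tfrac12\|p'-e_l\|_2^2-\tfrac12\|p-e_l\|_2^2=x_l-p\cdot x+\tfrac12\|x-y\mathbf 1\|_2^2.\tag{9}$$
If all $q_i$ are positive, then $q_i\le1$ gives
$$\|x-y\mathbf 1\|_2^2\le\sum_i(x_i-H)^2\le\sum_i\frac{(p_iq_i-H)^2}{q_i}=p\cdot x-H.$$
If some $q_i=0$, the same final bound holds, because $H=0$ and $\|x\|_2^2\le p\cdot x$.

The right side of (9) is therefore at most $x_l-H$. Sum over $I$, and use $0\le\frac12\|p-e_l\|_2^2\le1$. ∎

**Note:** The random draw is essential. Suppose the users are instead served in cyclic order, each until it succeeds. This rule is asymptotically optimal for constant $q$. Take $n\ge20$ and $M=10n$, and start at user 1. Run $M$ slots with $q_1=q_2=1/M$, followed by $n$ slots with $q_3=0$. All unspecified probabilities are one.

The benchmark gains $M/(2M+n-2)>0.47$, and the period ends at user 3. There are $2+nN_3$ successes in total, where $N_3$ counts those of user 3. Each of these requires a success of both users 1 and 2 in the first phase. Thus $N_3$ is stochastically dominated by $\lfloor N/2\rfloor$ with $N\sim\mathrm{Bin}(M,1/M)$. Since $\mathbb EN=1$ and $\mathbb P(N=1)\ge1/e$, the average gain per user is at most $2/n+(1-1/e)/2<0.42$. Repeating the period with the labels shifted by two produces a linear loss.

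## VII. Conclusions

Whether a scheduler needs a slowly changing environment depends on its utility. For $\alpha$-fair utilities the dividing point is $\alpha=1/2$. Below it, a known fraction of the benchmark is lost. At or above it, the benchmark is attainable under arbitrary changes in the users' gains, even when the channel profiles must be learned.

We have not closed the logarithmic gaps in Theorem 3. We have also not determined the order of $G_T$ for $\alpha=1$, or for $\alpha=\infty$ with one channel, where Theorem 5 places the expectation inside the utility. Closed-form iterations for Algorithm 1 would be useful.

## Appendix: Lower Bounds in Theorem 3

Fix an algorithm and let $T_0=1$. All instances are constant in time.

**Case 1: $1/2\le\alpha<1$.** Put $\zeta=T^{-\alpha}$, $\tau=T^{-(1-\alpha)}$ and $r=(1-\alpha)/\alpha\le1$. Then $\zeta^r=\tau=1/(\zeta T)$. Let $q_{11}=1$ and $q_{21}\in\{0,\zeta\}$, with all other entries zero. The two optimal values are $1$ and $v_1=(1+\tau)^{1/r}\in[1+\tau,2^{1/r}]$.

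Let $p$ be the expected fraction of slots in which link $(2,1)$ is used when $q_{21}=0$. The gap in that instance is at least $p$. We may therefore assume $p\le\theta\tau$, where $\theta=1/(2+2^{1+1/r})$.

Now let $q_{21}=\zeta$, and let $E$ be the event that user 2 ever succeeds. Couple the two runs until the first such success. This gives $\xi:=\mathbb P(E)\le\zeta Tp\le\theta$. Let $y$ be the expected fraction of slots in which link $(2,1)$ is used after that success. Then
$$\mathbb E[\bar X_1\mathbb 1_E]\le\xi-y,\qquad\mathbb E[\bar X_2\mathbb 1_E]=\xi/T+\zeta y=\zeta(y+\xi\tau).$$
These throughputs require total channel time at most $\xi(1+\tau)$. Homogeneity and Jensen's inequality give $\mathbb E[\phi(\bar X)\mathbb 1_E]\le\xi(1+\tau)v_1$. Outside $E$ we have $\phi(\bar X)\le1$. The gap is therefore at least
$$(1-\xi)(v_1-1)-\xi\tau v_1\ge\tau(1-\theta-\theta2^{1/r})=\tau/2.$$

**Case 2: $1<\alpha\le\infty$ and $m=1$.** Let $u^1=\mathbf 1$ and $u^2=(1/2,1,\dots,1)$. The optimal allocations for these vectors are unique and distinct, being given by $p_i\propto u_i^{1/\alpha-1}$. By compactness there is $d\in(0,1]$ such that every $p\ge0$ with $\sum_ip_i\le1$ satisfies $\phi(p\odot u^l)\le v(u^l)-d$ for some $l\in\{1,2\}$.

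Let $p^0$ be the algorithm's mean allocation when every transmission fails, and choose such an $l$ for $p^0$. Take $q=\theta u^l/T$ with $\theta=d/4$. A success occurs with probability at most $\theta$. By coupling, the mean allocation $p$ under $q$ satisfies $\|p-p^0\|_1\le2\theta$. Since $\phi$ is 1-Lipschitz,
$$\phi^*(q)-\phi(\mathbb E\bar X)=\frac\theta T\big[v(u^l)-\phi(p\odot u^l)\big]\ge\frac{\theta(d-2\theta)}T=\frac{d^2}{8T}.$$

**Case 3: $1<\alpha\le\infty$ and $m\ge2$.** Put $\theta=k/(4n\sqrt{2T})$. In instance $l\in\{1,2\}$, all entries equal $1/2$, except that $q_{1j}=1/2-\theta$ for $j\ne l$. Giving each user a time share of $k/n$, with user 1 on channel $l$, shows that $\phi^*\ge\phi(\mathbf 1)k/(2n)$.

Let $P^l$ be the algorithm's mean assignment matrix in instance $l$, and put $y_l=\sum_{j\ne l}P^l_{1j}$. By (6), the gap in that instance is at least $\phi(\mathbf 1)\theta y_l/n$.

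The unique maximizer of $\phi$ on $\{x\ge0:\sum_ix_i\le k\}$ is $(k/n)\mathbf 1$. So if $\sum_jP^1_{1j}\le k/(2n)$, compactness gives a constant gap in instance 1, and we are done. Assume otherwise.

Each slot contributes at most $4\theta^2$ to the relative entropy between the two transcripts. Pinsker's inequality gives $P^2_{11}\ge P^1_{11}-\theta\sqrt{2T}$. Hence
$$y_1+y_2\ge y_1+P^2_{11}\ge\sum_jP^1_{1j}-\theta\sqrt{2T}\ge\frac k{4n}.$$
One of the two gaps is therefore $\Omega(T^{-1/2})$. ∎
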